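# PREX: Near-Optimal Collaborative Exploration for Personalized Tabular RL in Unrelated Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized reinforcement learning asks agents that serve different users to help one another without pooling trajectories. Peer-Referenced Policy Optimization (PRPO) does this by averaging action distributions into a common reference, but its analysis shows no gain from additional agents. We prove that peer references can give a gain, and determine its size.

Consider $n$ agents in arbitrary episodic MDPs that share only their $S$ states, $A$ actions and horizon $H$. Let $\kappa\in[1,n]$ measure how widely the occupancies of their own optimal policies are spread. Our algorithm, Peer-Referenced Exploration (PREX), reaches root-mean-square suboptimality $\epsilon$ with

$$\widetilde O\!\left(\frac{H^9S}{\epsilon^2}\min\Big\{A,\ \kappa\Big(1+\frac An\Big)\Big\}\right)$$

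episodes per agent. For $\kappa\ge2$ this is minimax optimal up to logarithmic factors and a polynomial in $H$, even among algorithms that pool all data. Agents exchange only short lists of state–action pairs, in $\widetilde O(H)$ rounds, and need not know $\kappa$. The underlying bound holds simultaneously for every group of honest agents, whatever the others send. We also give a base-model coverage version for single-turn RLHF with finitely many prompts, and a differentially private version with a trusted aggregator.

## 1 Introduction

A personalized policy has to be learned from the feedback of one user. Exploration is then expensive, because each user must try many poor actions before finding a good one. Federated methods reduce this cost by averaging estimates, which is justified when the users' environments are similar.

PRPO (Anonymous) suggests a different channel. Each agent trains locally against a reference obtained by averaging its peers' action distributions. Its authors observe gains over local training and over weight averaging. However, their convergence rate does not improve with the number of agents, and they leave open the analysis of problems that require cooperation.

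The basic question is how much an agent can gain from peers whose rewards and dynamics may be unrelated to its own. Their value estimates are then of no use, but they can still indicate *which actions are worth trying*. The difficulty is that an action may pay off only in combination with other undiscovered actions. Its discoverer may also prefer something else, and its recommendation competes with many irrelevant or malicious ones.

**Contribution.** We answer this question for tabular episodic MDPs, up to logarithmic and horizon factors. Specifically,

- we introduce **PREX**, which keeps the averaged reference of PRPO and replaces its proximal step with a statistical test of actions sampled from that reference;
- we bound the total squared suboptimality of every honest group, charging each state–action pair **once, to the member that uses it most** (Theorem 1);
- we show that, for $\kappa\ge2$, the best possible speedup over isolated learning is $\max\{1,\min(n,A)/\kappa\}$, and that PREX attains it (Theorem 2);
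- for single-turn RLHF with finitely many prompts, we replace $A$ by the coverage coefficient of the base model (Corollary 1);
- given a trusted aggregator, we obtain user-level privacy at an explicit cost (Corollary 2).

## 2 Related Work

**Federated RL.** Fed-UCBVI (Labbi et al., 2025) achieves a linear speedup for a shared policy, with an additive error governed by differences in rewards and transitions. Chen et al. (2023) tolerate fewer than one third Byzantine agents when the honest agents face one MDP. *These guarantees require equal or nearly equal environments.*

**Personalized Collaboration.** Zhang and Azizan (2026) reduce the sample complexity of stochastic linear systems by a factor $\max\{1/n,\delta\}$, where $\delta$ measures heterogeneity. Other work exploits common dynamics with low-rank rewards (Agarwal et al., 2023), clustered bandits (Pal et al., 2023), or reward diversity (Woo et al., 2026). *Our bound depends only on how the comparator policies' occupancies overlap.*

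**Sharing Recommendations.** Agents facing the same bandit can divide the arms and recommend good ones (Hillel et al., 2013; Sankararaman et al., 2019). Dishonest peers can also be tolerated (Awerbuch and Kleinberg, 2008; Vial et al., 2021). Azizi et al. (2022) study successive bandit tasks with a small set of optimal arms.

The closest idea is that of Awerbuch et al. (2005), whose users either probe a random product or try a random peer's recommendation. Users who like a common product thereby share the cost of finding it. Their feedback is noiseless and their decisions have one step. In our setting the value of a recommendation is noisy, depends on later actions, and can be tested only after learning to reach its state.

**Techniques.** We borrow several tools.

- The reweighting of violated constraints follows Clarkson (1995), and the double-sampling argument follows Haussler and Welzl (1987).
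- Our bound on the number of dissatisfied agents resembles the stable lotteries of Cheng et al. (2019).
- The local learner combines staged Q-learning (Zhang, Zhou and Ji, 2020), exploration with zero reward (Zhang, Ma and Singla, 2020), and inverse-count bonuses (Ménard et al., 2021).
- It maintains monotone values (Sidford et al., 2018) as policy certificates (Dann et al., 2019).

## 3 Method

### 3.1 Problem Setup

The agents share a layered state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ of total size $S$ and a finite or countable action set $\mathcal A$. Layer $H$ leads to a terminal state, at which all functions below vanish.

Agent $i$ has its own unknown initial distribution $\zeta_i$ on $\mathcal S_1$, transitions $P_i$ between consecutive layers, and random rewards in $[0,1]$ with means $r_i$. We normalize so that every policy has value at most $1$ from every state. For a Markov policy $\pi$, let $f_i(\pi)$ be its expected return and $d_i^\pi(e)$ its probability of visiting the pair $e=(s,a)$. When the agent is fixed, $P_eV$ denotes the expected value of $V$ at the next state.

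Everyone can sample a base policy $\pi_0$ with full support, and we write $\pi_0(e)=\pi_0(a\mid s)$. A fixed, unknown set of agents is *honest*. The others may send arbitrary messages of the permitted length, based on everything that has happened so far.

> Each honest agent runs at most $T\ge2$ episodes in its own MDP and outputs a policy $\hat\pi_i$. Given a personal comparator $\pi_i$, its loss is $\Delta_i=(f_i(\pi_i)-f_i(\hat\pi_i))_+$.

**Definition 1.** The *spread* of comparators $(\pi_i)_{i\in G}$ is

$$\kappa_G=\frac1H\sum_e\max_{i\in G}d_i^{\pi_i}(e)\in[1,|G|].$$

This is the coverability functional of Xie et al. (2023), averaged over layers and applied to one policy from each environment. We write $\kappa$ when $G$ contains all agents and the comparators are optimal.

*Example* 1 (Conflicting users). Let $H=1$, with uniform initial states. Each state has two hidden actions. Each user gives reward $1$ to one of them, $0$ to the other, and $1/2$ to all remaining actions. The population's average reward can be constant, and all optimal policies can be distinct, yet $\kappa\le2$. This remains true if each user perturbs the remaining rewards arbitrarily by up to $1/4$.

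*Example* 2 (Unrelated dynamics). Suppose each state has an unknown set of $k$ actions that contains an optimal action for every agent. Then $\kappa\le kS/H$ for a suitable choice of optimal policies, whatever the transitions are.

### 3.2 Communicator

Fix $\delta\in(0,1/2]$ and put $\iota=\lceil c_0\ln(2nST/\delta)\rceil$, with $c_0$ a sufficiently large absolute constant. The letter $c$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors. Set

$$J=\lceil\log_2T\rceil,\quad \ell=1+\lfloor\log_2n\rfloor,\quad L=2H\ell,\quad R=(J+1)L,$$

$$t=\Big\lfloor\frac{T}{(H+1)R}\Big\rfloor,\quad K=6S\iota,\quad \tilde n=\frac{nKL}{S}.$$

If $t=0$, the agents output arbitrary policies. Otherwise PREX runs *phases* $j=J,J-1,\dots,0$, in that order. Phase $j$ has $L$ rounds and uses the parameter $N=2^j$.

In each round, every agent sends a list of at most $K$ distinct pairs. Let $x(e)$ be the number of lists containing $e$. A public tally $\chi(e)$, reset to zero at the start of each phase, then increases by $x(e)$.

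For the privacy result we also allow a *slack* $\tau\ge0$. The increment may be any number in $[0,x(e)]$, provided it is at least $x(e)-\tau$ for every *eligible* pair. A pair is eligible if $\pi_0(e)\ge1/(nT)$, so there are at most $SnT$ eligible pairs. Unless stated otherwise, $\tau=0$.

At the start of a round, define

$$\lambda(s,a)=\pi_0(a\mid s)+\frac{\chi(s,a)}{\tilde n},\quad \lambda(s)=\sum_a\lambda(s,a),\quad q(a\mid s)=\frac{\lambda(s,a)}{\lambda(s)},\quad N(s)=\lceil N\lambda(s)\rceil. \tag{1}$$

The reference $q$ thus mixes the base policy with an arithmetic average of the peers' recommendations. Since $\sum_e\chi(e)\le nKL$, regardless of dishonest messages,

$$M:=\sum_sN(s)\le3NS\le6ST. \tag{2}$$

### 3.3 Peer-Referenced Exploration

An honest agent keeps a deterministic policy $\hat\pi$, initially arbitrary, and a function $V$, initially zero. These persist across all rounds and phases. Each round uses $(H+1)t$ episodes, as follows.

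**Step 1: Sample.** At each state $s$, fill $N(s)$ *training slots* and $N(s)$ *audit slots* with independent draws from $q(\cdot\mid s)$. We use $e$ both for a slot and for the pair it holds.

**Step 2: Explore.** Initialize $Q(e)=1$ for each training slot, and visit counts $v(s)=0$. Maintain

$$\theta(s)=\max_{\text{training }e\text{ at }s}Q(e),\qquad W(s)=\min\Big\{1,\ \Big(1+\frac1H\Big)\theta(s)+\frac{300H\iota N(s)}{v(s)}\Big\}, \tag{3}$$

with $W(s)=1$ when $v(s)=0$. Run $t$ episodes, always playing a training slot with the largest $Q$, and update between episodes.

The visits to each slot are divided into stages of lengths $z_g=\lceil H(1+1/H)^g\rceil$, for $g\ge0$. At each visit, record the current value of $W$ at the next state. When stage $g$ ends with recorded average $\overline W$, set

$$Q(e)\leftarrow\min\{Q(e),\ (1+1/H)\overline W+2H\iota/z_g\}. \tag{4}$$

After the $t$ episodes, freeze $v$, $\theta$ and $W$. Call $s$ *known* if $W(s)<1$. At known states put

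$$m(s)=\lfloor v(s)/(16N(s))\rfloor,\qquad b(s)=\sqrt{\iota/m(s)}.$$

At all other states put $b(s)=1$.

**Step 3: Measure.** For each layer $h$, replay each of the $t$ policies of Step 2 up to layer $h$. On reaching $s\in\mathcal S_h$, play the next of its $2N(s)$ slots in cyclic order. Record the reward and next state, and finish the episode arbitrarily. Keep the first $m(s)$ outcomes of every slot at a known state. If there are too few, skip Steps 4 and 5.

**Step 4: Improve.** Process the layers backward. For a slot $e$ at a known state $s$, let $\widehat Q(e)$ be the sample mean of the reward plus $V$ at the next state. Take the training slot with the largest $\widehat Q(e)$. If $\min\{1,\widehat Q(e)-2b(s)\}$ exceeds $V(s)$, make it the new $V(s)$ and set $\hat\pi(s)$ to that slot's action.

**Step 5: Recommend.** Let $\widehat W(e)$ be the sample mean of $W$ at the next state. *Flag* an audit slot $e$ at a known state $s$ if

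$$\widehat Q(e)>V(s)+6b(s)\qquad\text{or}\qquad\sqrt{\widehat W(e)}>\sqrt{\theta(s)}+b(s). \tag{5}$$

Send the flagged pairs, truncating the list to $K$ if necessary.

The first test in (5) detects a higher return. The second detects access to poorly explored states, so an action can spread before anyone knows that it leads to reward.

## 4 Guarantees

**Theorem 1.** *For arbitrary MDPs as in Section 3.1, PREX has the following property with probability at least $1-\delta$. Simultaneously for every nonempty set $G$ of honest agents and all Markov comparators $(\pi_i)_{i\in G}$,*

$$\sum_{i\in G}\Delta_i^2\le\frac{cH^8\iota^{11}S}{T}\sum_e\Lambda_G(e)\max_{i\in G}d_i^{\pi_i}(e),\qquad \Lambda_G(e)=\min\Big\{n+\frac{1+\tau}{\pi_0(e)},\ \frac{|G|}{\pi_0(e)}\Big\}. \tag{6}$$

For $G=\{i\}$, this is a single-agent guarantee that no peer can spoil. Adding these individual guarantees charges the discovery cost $1/\pi_0(e)$ to $\sum_id_i^{\pi_i}(e)$. Collaboration replaces that *sum* by a *maximum*, at the price of the additive term $n$.

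### 4.1 Classical RL

Suppose all agents are honest and $2\le|\mathcal A|=A<\infty$. For an integer $k\ge2$, let $\mathcal M_k$ contain all instances with parameters $n,S,A,H$ that admit optimal policies with $\kappa\le k$. Measure $\Delta_i$ against optimal policies, and put

$$\Phi=\min\Big\{1,\ \frac ST\min\big\{A,\ k(1+A/n)\big\}\Big\}.$$

**Theorem 2.** *We have*

$$\frac{\Phi}{2^{11}H}\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal M_k}\ \mathbb E\,\frac1n\sum_i\Delta_i^2\ \le\ \widetilde O(H^9\Phi).$$

*The infimum includes centralized algorithms that see all data and use at most $T$ episodes per agent. The upper bound is attained by PREX with uniform $\pi_0$ and $\delta=1/T$, without knowledge of $k$.*

For fixed $H$ and $n\le A$, bounded spread therefore gives the same linear speedup as identical environments, up to logarithms. In Example 1, each user needs $\widetilde O(S(1+A/n)/\epsilon^2)$ episodes.

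### 4.2 RLHF

In single-turn RLHF, states are prompts and actions are complete responses. Individual responses have tiny probability, so the relevant quantity is the density ratio between a good policy and the base model.

**Corollary 1 (Coverage).** *Let $H=1$ and let $C\ge1$ be given. Draw a public pool of $B=\lceil C\ln T\rceil$ independent responses from $\pi_0$ at each prompt. Run PREX on the pool indices, with a uniform base policy and $\delta=1/T$. For every fixed honest group $G$ and fixed comparators with $\pi_i\le C\pi_0$,*

$$\sum_{i\in G}\big(f_i(\pi_i)-\mathbb Ef_i(\hat\pi_i)\big)_+^2\le\widetilde O\Big(\frac{\kappa_G\,S\,(n+C)}{T}\Big).$$

The next result applies to any horizon.

**Corollary 2 (Privacy).** *Let $0<\varepsilon_p\le1$ and $0<\delta_p\le1/3$. Suppose agents see one another's activity only through the tallies of a trusted aggregator. The aggregator can ensure both of the following.*

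1. *For each $i$, the tallies and all other agents' outputs are jointly $(\varepsilon_p,\delta_p)$-differentially private with respect to agent $i$'s entire MDP and data.*
2. *With probability at least $1-2\delta$, the conclusion of Theorem 1 holds with $\tau=\widetilde O(\sqrt{HS}/\varepsilon_p)$.*

# A Limitations and Future Work

First, the results concern PREX and do not cover the PRPO update itself. Second, they require finitely many shared states and scalar feedback, and they control the final policies rather than cumulative regret. Third, the powers of $H$ and $\iota$ are not optimized, and we do not claim that the privacy cost is optimal. Finally, the speedup is an aggregate over a group. This is unavoidable: an agent whose peers share its known dynamics but all have zero rewards receives no help, although one can choose optimal policies with $\kappa=1$.

# B On Certificates and Recommendations

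Assume $t\ge1$, so that $R\le T$. We use standard Chernoff bounds. For a fixed number of adapted variables $X_k\in[0,1]$ with conditional means $\mu_k$, and fixed $y>0$, each of the inequalities

$$\sum X_k\le2\sum\mu_k+\iota,\qquad \sum\mu_k\le(1+y)\sum X_k+(1+1/y)\iota \tag{B.1}$$

fails with probability at most $\exp(-\iota)$. Both follow from the supermartingale $\exp\sum_k(uX_k-(\exp u-1)\mu_k)$, with $u=1$ and $u=-y$ respectively.

For the mean $\hat\mu$ of $m$ i.i.d. variables with expectation $\mu$, each of the inequalities

$$|\hat\mu-\mu|\le2\sqrt{\iota/m}\quad(\text{range }[0,2]),\qquad |\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\iota/m}\quad(\text{range }[0,1]) \tag{B.2}$$

fails with probability at most $2\exp(-\iota)$. The first is Hoeffding's inequality. The second follows from its relative-entropy form and $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$.

Give every slot an independent stack of i.i.d. outcomes, used only for its measurements in Step 3. We analyze the process that always reads the first $m(s)$ outcomes of each stack. Lemma 1(iii) shows that it agrees with PREX on the event considered below.

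The proofs invoke $O(n^2ST^3)$ events, indexed by agents, rounds, slots, stages and eligible pairs. Each fails with probability at most $2\exp(-\iota)$, conditionally on the earlier rounds. **All lemmas are asserted on the intersection of these events**, which has probability at least $1-\delta$. This event does not depend on $G$ or on the comparators.

## B.1 Local Scope

Fix an honest agent and a round.

**Lemma 1.** *After Step 2:*

1. *(i) $P_eW\le\theta(s)$ for every training slot $e$ at every state $s$.*
2. *(ii) $\sum_s\zeta(s)W(s)\le Nw$, where $w=cH^2\iota^2S/t$.*
3. *(iii) Step 3 supplies enough outcomes at every known state.*

*Proof.* A superscript $k$ denotes a value at the start of episode $k$. Both $Q^k$ and $W^k$ are nonincreasing in $k$.

(i) Apply (B.1) with $y=1/H$ to the values recorded for one slot in one stage, setting $X_k=0$ for episodes outside that stage. It shows that the new candidate in (4) is at least the stage average of $P_eW^k$. This average is at least $P_eW$, as is the initial value $1$.

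(ii) Let $s_h^k$ and $e_h^k$ be the state and slot visited at layer $h$ in episode $k$. Put $F_h=\sum_kW^k(s_h^k)$ and $M_h=\sum_{s\in\mathcal S_h}N(s)$. Greedy play, (3) and a harmonic sum give

$$F_h\le(1+1/H)\sum_kQ^k(e_h^k)+cH\iota^2M_h.$$

Stage $0$ of a slot contributes at most $H$ to the sum on the right. Since $z_{g+1}\le(1+2/H)z_g$, the update (4) shows that stage $g+1$ contributes at most

$$(1+2/H)\Big[(1+1/H)\sum_{k\in\text{stage }g}W^k(s_{h+1}^k)+2H\iota\Big].$$

A slot completes at most $1+H\log_2t$ stages. Hence

$$F_h\le\exp(4/H)F_{h+1}+cH^2\iota^2M_h.$$

As $F_{H+1}=0$, we obtain $F_1\le cH^2\iota^2M$. Monotonicity and (B.1) give $t\sum_s\zeta(s)W(s)\le2F_1+2\iota$. Now use (2).

(iii) Let $D(s)$ be the sum of the probabilities with which the $t$ policies reach $s$. Let $v'(s)$ count arrivals at $s$ in the replay for its layer. By (B.1),

$$v(s)\le2D(s)+\iota\le4v'(s)+5\iota.$$

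A known state has $v(s)>300H\iota N(s)$, so $v'(s)\ge v(s)/8$. Each of its $2N(s)$ slots therefore receives at least $m(s)$ outcomes. ∎

At a known state, $m(s)\ge v(s)/(32N(s))$. Thus (3) gives $b(s)\le1$ and

$$W(s)\ge(1+1/H)\theta(s)+9Hb(s)^2\ge\big(\sqrt{\theta(s)}+2b(s)\big)^2+b(s)^2. \tag{B.3}$$

From now on, $V$ denotes the function obtained after Step 4.

**Definition 2.** A pair $e=(s,a)$, whether sampled or not, *refutes* the agent in this round if $s$ is known and

$$r(e)+P_eV>V(s)+8b(s)\qquad\text{or}\qquad b(s)^2+P_eW>W(s).$$

**Lemma 2.** *We have $V\le V^{\hat\pi}$, where $V^{\hat\pi}$ is the value function of $\hat\pi$. No training slot refutes the agent. Every refuting pair that occurs in an audit slot is sent.*

*Proof.* At layer $h+1$, the function $V$ depends on this round's stacks only through training slots in layers after $h$. The quantities $W$ and $m$ do not depend on these stacks at all. Therefore (B.2) applies to every slot at a known state:

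$$|\widehat Q(e)-r(e)-P_eV|\le2b(s),\qquad \Big|\sqrt{\widehat W(e)}-\sqrt{P_eW}\Big|\le b(s). \tag{B.4}$$

The inequality $V(s)\le r(s,\hat\pi(s))+P_{s,\hat\pi(s)}V$ holds initially. By (B.4) it holds at a state just updated, and increases elsewhere preserve it. Backward induction gives $V\le V^{\hat\pi}$. In particular, $r(e)+P_eV\le1$ for every $e$, so the truncation in Step 4 has no effect.

Put $\alpha=V+4b$, and call a slot $e$ at $s$ an *outlier* if

$$r(e)+P_eV>\alpha(s)\qquad\text{or}\qquad P_eW>\theta(s). \tag{B.5}$$

No training slot is an outlier, by Step 4, (B.4) and Lemma 1(i). At unknown states the first condition fails because $b=1$. By (B.3), every refuting slot is an outlier, so no training slot refutes the agent.

By (B.3) and (B.4), every refuting audit slot is flagged, and every flagged slot is an outlier. It remains to show that at most $K$ audit slots are outliers, so that the list is not truncated.

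We prove this uniformly over all $(V,\alpha,W,\theta)\in\mathbb R^{4S}$ that have no training outlier. Match the training and audit slots at each state, and swap each matched pair independently with probability $1/2$. This preserves their joint law.

Condition on the $2M$ draws before swapping. By the Sauer–Shelah lemma, $2M$ affine functions of $d$ variables have at most $(2M+1)^d$ patterns of being positive or nonpositive. Each condition in (B.5) is affine in $2S$ variables, so there are at most $(2M+1)^{4S}$ possible outlier sets.

A fixed set of more than $K$ draws lands entirely in audit slots with probability at most $2^{-K}$. By (2), the failure probability is at most $(12ST+1)^{4S}2^{-6S\iota}\le\exp(-\iota)$. ∎

## B.2 Global Scope

Let $U_l(e)$ be the set of honest agents refuted by $e$ in round $l$. Call $e$ *active* in that round if

$$|U_l(e)|\ge\frac{8\iota^2}{N}\Big(\tilde n+\frac{1+\tau}{\pi_0(e)}\Big).$$

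**Lemma 3.** *Each pair is active in at most $\ell$ rounds of a phase. In any round where it is inactive, every honest group $G$ satisfies*

$$|U_l(e)\cap G|\le cH\iota^4\Lambda_G(e)/N. \tag{B.6}$$

*Proof.* An ineligible pair is never active, because $N\le2T$ makes its threshold larger than $n$.

Fix an eligible pair $e$ and a round. By (1), an agent's training slots contain $e$ with probability at least $1-\exp(-N\lambda(e))$, and the same holds for its audit slots. If $N\lambda(e)>\iota$, we may therefore assume that $e$ is in a training slot of every honest agent. Lemma 2 then gives $U_l(e)=\varnothing$.

Suppose instead that $N\lambda(e)\le\iota$. By concavity, the inclusion probability is at least $N\lambda(e)/(2\iota)$. Condition on the earlier rounds and on all honest agents' training slots, exploration episodes and training stacks in this round. These determine $U_l(e)$, while the audit slots remain independent draws from $q$.

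By (B.1) and Lemma 2,

$$x(e)\ge\frac{|U_l(e)|N\lambda(e)}{4\iota}-\iota.$$

If $e$ is active, then $\lambda(e)=\pi_0(e)+\chi(e)/\tilde n$ yields

$$x(e)\ge2\iota\big(\chi(e)+1+\tau\big)-\iota\ge\chi(e)+1+\tau.$$

Thus $\chi(e)+1$ at least doubles in every active round. It is also at most $x(e)\le n$ at the start of such a round. A phase therefore has at most $\ell$ active rounds.

For an inactive pair, the threshold and $\tilde n\le cnH\iota^2$ give (B.6) with the first term of $\Lambda_G$. For the second term, if $N\pi_0(e)>\iota$ then $e$ is eligible and $U_l(e)=\varnothing$. Otherwise $|G|\le|G|\iota/(N\pi_0(e))$. ∎

# C Sample Complexity

There may be no round in which all pairs are inactive. A single trajectory, however, contains only $H$ pairs. We therefore choose the rounds separately along each trajectory of the comparator, and use the monotonicity of $V$ to join their certificates.

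## C.1 Upper Bound Proof

*Proof of Theorem 1.* Write $\Gamma=\sum_e\Lambda_G(e)\max_{i\in G}d_i^{\pi_i}(e)$. Since $\Lambda_G\ge|G|$, we have $\Gamma\ge|G|$. If $t=0$, then $T\le cH^2\iota^2$, and (6) follows from $\Delta_i\le1$. Assume $t\ge1$, and fix a run of PREX in the event of Appendix B.

Fix $i\in G$. Number the rounds $1,\dots,R$ chronologically, and let $V_l,W_l,b_l$ be the agent's functions in round $l$. Add a round $0$ with $V_0=0$, $b_0=1$ and no refutations. All expectations below refer to a fresh trajectory $e_h=(s_h,a_h)$ of $\pi_i$ in agent $i$'s MDP.

**Joining the certificates.** Say that round $l$ *survives step $h$* if none of $e_1,\dots,e_h$ refutes $i$ in round $l$. Let $l_h$ be the last round that survives step $h$. It is determined by $e_1,\dots,e_h$, and $l_1\ge\dots\ge l_H\ge0$.

By Definition 2, or trivially when $b_{l_h}(s_h)=1$,

$$r(e_h)+P_{e_h}V_{l_h}\le V_{l_h}(s_h)+8b_{l_h}(s_h).$$

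Since $V_l$ is nondecreasing in $l$, we have $V_{l_h}\ge V_{l_{h+1}}$. Take expectations and sum over $h$. The value terms telescope, and $V_{l_1}\le V_R\le V^{\hat\pi_i}$ gives

$$\Delta_i\le8\,\mathbb E\sum_{h=1}^Hb_{l_h}(s_h). \tag{C.1}$$

**The error of one round.** For $l\ge1$, put

$$Y_l=\min\Big\{1,\sum_{h:\ l\text{ survives step }h}b_l(s_h)^2\Big\}.$$

Define $Z_{H+1}=0$. Let $Z_h=0$ if $e_h$ refutes $i$ in round $l$, and $Z_h=\min\{1,b_l(s_h)^2+Z_{h+1}\}$ otherwise. Then $Z_1=Y_l$.

Backward induction gives $\mathbb E[Z_h\mid e_h]\le W_l(s_h)$. This is immediate if $e_h$ refutes $i$ or if $W_l(s_h)=1$. In the remaining case it follows from $b_l(s_h)^2+P_{e_h}W_l\le W_l(s_h)$. By Lemma 1(ii),

$$\mathbb EY_l\le2^jw\qquad\text{for every round }l\text{ of phase }j. \tag{C.2}$$

**Combining the phases.** Let $E_j$ be the event that no round of phase $j$ survives step $H$. Let $E_{-1}$ be the sure event, and put $p_{i,j}=\Pr(E_j)$.

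If $l_h$ belongs to phase $j$, then $E_{j-1}$ occurs, because phases run in decreasing order. In that case also $b_{l_h}(s_h)^2\le Y_{l_h}$. If $l_h=0$, then $E_J$ occurs. Consequently,

$$b_{l_h}(s_h)\le\mathbf 1_{E_J}+\sum_{j=0}^J\mathbf 1_{E_{j-1}}\Big(\sum_{l\in\text{phase }j}Y_l\Big)^{1/2}.$$

Insert this into (C.1). Apply Cauchy–Schwarz first to each expectation, using (C.2), and then to the sum of $J+2$ terms:

$$\Delta_i^2\le64H^2(J+2)\Big[p_{i,J}+Lw\sum_{j=0}^J2^jp_{i,j-1}\Big]. \tag{C.3}$$

**Summing over agents.** Fix $j\ge0$. By Lemma 3, at most $H\ell=L/2$ rounds of phase $j$ have an active pair among $e_1,\dots,e_H$. On $E_j$, each of the other rounds has an inactive pair on the trajectory that refutes $i$. Therefore

$$p_{i,j}\le\frac2L\sum_{l\in\text{phase }j}\ \sum_{e\text{ inactive in }l}d_i^{\pi_i}(e)\,\mathbf 1\{i\in U_l(e)\}.$$

Sum over $i\in G$, bound each occupancy by its maximum over $G$, and use (B.6):

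$$\sum_{i\in G}p_{i,j}\le cH\iota^42^{-j}\Gamma.$$

This also holds for $j=-1$, since $\Gamma\ge|G|$. Summing (C.3) now gives

$$\sum_{i\in G}\Delta_i^2\le cH^3\iota^5\,\Gamma\,(T^{-1}+Rw).$$

Finally, $R\le cH\iota^2$ and $1/t\le2(H+1)R/T$, so $Rw\le cH^5\iota^6S/T$. This proves (6). ∎

## C.2 Minimax Rate

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 to the whole population, using $\Lambda_G\le n+A$. Apply it also to each singleton, using $\Lambda_{\{i\}}\le A$. Take the smaller of the two resulting bounds and the trivial bound $1$. The failure event contributes at most $1/T\le\Phi$.

The lower bound is a standard change-of-measure argument. First let $H=1$, with uniform initial states. Choose integers $1\le g\le n$ and $2\le B\le A$, and divide the agents into $g$ groups of size at most $2n/g$.

For each group and state, independently choose a hidden action uniformly among the first $B$ actions. Rewards are Bernoulli, with mean $1/2+\eta$ at the hidden action and $1/2$ elsewhere, where

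$$\eta^2=\frac1{64}\min\Big\{1,\frac{gSB}{nT}\Big\}.$$

Every such instance has $\kappa\le\min\{g,B\}$.

Fix a group and a state $s$, and condition on all other hidden actions. Let $\mathbb P_a$ be the law of the whole interaction when the remaining hidden action is $a$. Let $\mathbb P_0$ be the law when its advantage is removed.

The group visits $s$ at most $2nT/(gS)$ times in expectation. The chain rule and $\mathrm{kl}(\frac12\|\frac12+\eta)\le4\eta^2$ give

$$\sum_{a=1}^B\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{8\eta^2nT}{gS}.$$

For any member $i$ of the group, the inequalities of Pinsker and Jensen yield

$$\frac1B\sum_{a=1}^B\mathbb E_a\hat\pi_i(a\mid s)\le\frac1B+\sqrt{\frac{4\eta^2nT}{gSB}}\le\frac34.$$

Averaging over states and instances gives $\mathbb E\Delta_i\ge\eta/4$, and hence $\mathbb E\Delta_i^2\ge\eta^2/16$.

Both choices $(g,B)=(\min\{k,n\},A)$ and $(g,B)=(n,\min\{k,A\})$ produce instances in $\mathcal M_k$. One of them satisfies $gB/n\ge\frac12\min\{A,k(1+A/n)\}$. This gives the lower bound $2^{-11}\Phi$ for $H=1$.

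For general $H$, use $S-H+1\ge S/H$ initial states and append $H-1$ single-state layers with zero reward. Taking a common action in those layers keeps $\kappa\le k$. ∎

## C.3 Coverage and Privacy

*Proof of Corollary 1.* Let $a_{s,1},\dots,a_{s,B}$ be the pool at $s$, and put $\rho_i(s,a)=\pi_i(a\mid s)/(C\pi_0(a\mid s))\le1$. Define a policy $\sigma_i$ on the pool by rejection sampling. It scans the pool, accepts each response with probability $\rho_i$, and stops at the first acceptance. If none is accepted, it plays index $1$.

Averaged over the pool, an accepted response has law $\pi_i(\cdot\mid s)$. Nothing is accepted with probability $(1-1/C)^B\le1/T$. Hence $\mathbb Ef_i(\sigma_i)\ge f_i(\pi_i)-1/T$.

Moreover, $\sigma_i(j\mid s)\le\rho_i(s,a_{s,j})+\mathbf 1\{j=1\}$. The expected spread of these policies is therefore at most

$$\frac BC\sum_{s,a}\max_{i\in G}\zeta_i(s)\pi_i(a\mid s)+\sum_s\max_{i\in G}\zeta_i(s)\le\Big(1+\frac BC\Big)\kappa_G.$$

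Apply Theorem 1 conditionally on the pool, with $\Lambda_G\le n+B$, and take expectations. The failure event contributes at most $n/T$, so

$$\mathbb E\sum_{i\in G}\big(f_i(\sigma_i)-f_i(\hat\pi_i)\big)_+^2\le\widetilde O\big(\kappa_GS(n+C)/T\big).$$

Jensen's inequality and $\mathbb Ef_i(\sigma_i)\ge f_i(\pi_i)-1/T$ complete the proof. ∎

*Proof of Corollary 2.* Set $\sigma^2=9RK\ln(1/\delta_p)/\varepsilon_p^2$ and $\tau=2\sigma\sqrt{2\iota}$. In each round, increase the tally of each eligible pair by $(x(e)+Z_e-\tau/2)_+$, with independent $Z_e\sim\mathcal N(0,\sigma^2)$. Leave all other tallies at zero.

With probability at least $1-\delta$, every noise variable has absolute value at most $\tau/2$. On that event the process agrees with the one using noise clipped to $[-\tau/2,\tau/2]$. The clipped process has slack $\tau$, so Theorem 1 gives the second claim.

For privacy, fix all randomness other than the aggregator's noise. Given the earlier tallies, replacing one agent changes the count vector by at most $\sqrt{2K}$ in Euclidean norm. We use three facts from Bun and Steinke (2016):

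- A Gaussian mechanism with sensitivity $D$ and variance $\sigma^2$ is $D^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- The property $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta_p)},\delta_p)$-differential privacy.

Here $\rho=RK/\sigma^2=\varepsilon_p^2/(9\ln(1/\delta_p))$, so the resulting privacy parameter is at most $\varepsilon_p$. The other agents' outputs are functions of the tallies and their own data. Post-processing and averaging over the fixed randomness give the first claim. ∎
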